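# Low-Rank Variance Approximation in Thin-Plate GMRF Models: Polynomial Lower Bounds for Relative Accuracy

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to a squared logarithm, the rank that an aliasing matrix needs to approximate the posterior variances of a thin-plate Gaussian Markov random field on a periodic two-dimensional lattice. We require relative root-mean-square error $\epsilon$ at every node, and one random matrix must serve all patterns of node measurements whose gaps have radius at most $\xi$. For large $\xi$ and $1/\xi\le\epsilon\le1/2$, rank of order $\xi/(\epsilon\log^2\xi)$ is necessary, and randomly colored spliced wavelets achieve rank $O(\xi/\epsilon)$. When the gaps are as wide as an $N$-node field, the rank is thus about $\sqrt N/\epsilon$, in contrast to the $O(\log N)$ columns used for smooth covariances. Three unforeseen measurements are enough to force the lower bound. We also show that order $\xi^{2/3}/\log^2\xi$ pattern-independent probing vectors remain necessary if each variance may be any function of its own row of the solutions, and need only be correct within a factor of two with probability $2/3$.**

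***Index Terms*—Approximate variances, Gaussian Markov random fields, lower bounds, thin-plate models, wavelets.**

## I. Introduction

A Gaussian Markov random field (GMRF) is a Gaussian vector whose inverse covariance $J$ is sparse with respect to a graph [1]. A standard use of such models is to interpolate a surface from scattered noisy measurements, where the diagonal of $P=J^{-1}$ supplies the error bars. On a square lattice with $N$ nodes, elimination in nested-dissection order [2] gives this diagonal in $O(N^{3/2})$ operations. For very large fields one would prefer to obtain it from a few linear solves.

Malioutov, Johnson, Choi, and Willsky [3] do so by replacing the identity in $JP=I$ with an aliasing matrix $BB^\top$ of rank $M\ll N$. For long-range correlations they splice wavelets within each scale, which leaves $O(\log N)$ columns. Their analysis assumes that each row of $P$ is smooth away from the diagonal. Their largest experiment, however, combines a thin-plate prior with irregular satellite data, and each measurement puts a singularity into the rows of $P$. We ask what these singularities cost, and whether a better aliasing matrix could avoid the cost.

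Related methods include the diagonal estimator of Bekas, Kokiopoulou, and Saad [4] and the probing method of Tang and Saad [5]. Gallmeier and Otto [6] process each row of the solutions separately and obtain polylogarithmic counts for asymptotically smooth kernels. Schäfer and Owhadi [7] recover elliptic solution operators, in norm, from polylogarithmically many solves by a procedure that combines different rows. Sampling from the posterior [8], [9] gives relative root-mean-square (rms) error $\sqrt{2/M}$, using right-hand sides that depend on the measurement pattern. The closest lower bound is that of Amsel *et al.* [10]. It covers all adaptive algorithms, but it concerns dense random matrices and a Frobenius-norm criterion, and it does not grow with the dimension at fixed accuracy. We know of no earlier polynomial lower bound for aliasing in a lattice interpolation model.

We study the thin-plate model on a periodic lattice, and we measure the error at each node relative to the variance there. Let $\xi$ be the radius of the largest gap in the data, assumed large. We prove three results.

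1. Start from any pattern of node measurements with noise variance at most one. An aliasing matrix designed for it, which keeps relative rms error $\epsilon\in[1/\xi,1/2]$ when up to three measurements are added, has rank $\Omega(\xi/(\epsilon\log^2\xi))$.
2. A spliced-wavelet matrix of rank $O(\xi/\epsilon)$ is unbiased and has relative rms error at most $\epsilon$ for every node pattern with gap radius at most $\xi$. No smoothness is assumed.
3. With pattern-independent probing vectors and arbitrary processing of each row, a factor-two approximation with probability $2/3$ on the same class needs $\Omega(\xi^{2/3}/\log^2\xi)$ solves.

For $\xi$ of order $\sqrt N$, the first result says that writing down the solutions already takes $\Omega(N^{3/2}/\log^2N)$ operations, nearly the cost of exact elimination.

The lower bounds have a mechanical explanation. Row $i$ of $P$ is the deflection of an elastic plate under a load at $i$, with the measurements acting as supports. A support next to $i$ turns the plate into a lever. The deflection at $i$, which is the variance, is then $O(\log\xi)$, while far away it reaches order $\xi$. Distant supports therefore create singularities that are large compared with the variance, and aliasing folds them onto the diagonal. This does not contradict [3, Proposition 1], which bounds absolute errors under the smoothness assumption.

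In Section II, we define the models and state the estimates that we need. We prove the rank lower bound in Section III and give the wavelet construction in Section IV. Section V treats nonlinear processing. The estimates of Section II are proved in Appendices A and B.

## II. Thin-Plate GMRF Models

The nodes form the torus $V=\mathbb Z_n^2$, where $n$ is a power of two and $N=n^2$. We write $e_i$ for the standard basis vectors of $\mathbb R^V$ and $v_1,v_2$ for the unit lattice vectors. Let $\nabla_vf_j=f_{j+v}-f_j$ and $\nabla_a=\nabla_{v_a}$. The graph Laplacian is $L=\nabla_1^\top\nabla_1+\nabla_2^\top\nabla_2$. The arrays $\nabla f$ and $\nabla^2f$ of first and second differences satisfy $\|\nabla f\|^2=f^\top Lf$ and $\|\nabla^2f\|=\|Lf\|$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $\xi_0$ is a sufficiently large absolute constant.

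After rescaling the field, the thin-plate prior of [3] is $p(x)\propto\exp(-\|Lx\|^2/2)$. Independent node measurements give a posterior with

$$J=L^2+D,\qquad P=J^{-1}.\tag{1}$$

Here the *pattern* $D\succeq0$ is the diagonal matrix of measurement precisions. We assume that $S=\{k:D_{kk}\ge1\}$ is nonempty. The *gap radius* of $D$ is $\max_j\min_{k\in S}|j-k|_\infty$. Throughout, $\xi$ is an integer with $1\le\xi\le n/2$.

### A. Aliasing Matrices

An *aliasing matrix of rank $M$* is a random matrix $K=BA^\top$ with $A,B\in\mathbb R^{N\times M}$. One solves $JR=B$ and reports

$$\hat P_{ii}=[RA^\top]_{ii}=[PK]_{ii}.$$

The constructions of [3] have $A=B$. The general form also covers the diagonal estimates of [4]–[6] and allows bias. For a function $Y$ of $K$, let $\|Y\|_K=(\mathbb E_KY^2)^{1/2}$. We call $K$ *$\epsilon$-accurate* for a model if

$$\|\hat P_{ii}-P_{ii}\|_K\le\epsilon P_{ii}\quad\text{for all }i\in V.\tag{2}$$

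A lower bound on the number of solves must restrict how $R$ is processed. Otherwise a single generic solve would reveal $D$, through $DR=B-L^2R$.

### B. Energy and Covariance Estimates

The gap radius acts as a correlation length. The first part of the next lemma is a discrete sampling inequality in the spirit of [11], and the second uses the exponential weights of Combes and Thomas [12].

*Lemma 1 (Energy):* If $D$ has gap radius at most $\xi$, then every $g\in\mathbb R^V$ satisfies

$$\|\nabla^2g\|^2+\xi^{-2}\|\nabla g\|^2+\xi^{-4}\|g\|^2\le C\,g^\top Jg.\tag{3}$$

Moreover, for $f=Pe_i$ and $\rho\ge0$,

$$\mathcal E(\rho)\triangleq\sum_{|j-i|\ge\rho}\left(|\nabla^2f_j|^2+\xi^{-4}f_j^2\right)\le Ce^{-c\rho/\xi}P_{ii}.\tag{4}$$

Inside a gap, the slopes of the field are logarithmically correlated, however the surrounding measurements are arranged. Related estimates for a clamped square appear in [13]. Define

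$$\ell(z)=\frac1{4\pi}\log\frac{\xi}{1+|z|}.$$

*Lemma 2 (Covariances in a Gap):* Let $D_0$ have gap radius $\xi\ge\xi_0$ and vanish on $\{|j|_\infty<\xi\}$. Let $J_0=L^2+D_0$, $G=J_0^{-1}$, and $x\sim\mathcal N(0,G)$. For $|j|_\infty,|k|_\infty\le\xi/4$ and $v,w\in\{\pm v_1,\pm v_2\}$,

$$c\xi^2\le G_{jj}\le C\xi^2,\tag{5}$$

$$|\mathrm{Cov}(x_j,\nabla_wx_k)|\le C\xi,\tag{6}$$

$$\mathrm{Cov}(\nabla_vx_j,\nabla_wx_k)=(v\cdot w)\,\ell(j-k)+O(1).\tag{7}$$

If $D_0$ is invariant under $(j_1,j_2)\mapsto(j_1,-j_2)$, then for $j_2=k_2$ and $w=\pm v_2$ we also have

$$|\mathrm{Cov}(x_j,\nabla_wx_k)|\le C(|k_2|+\log\xi).\tag{8}$$

Both lower bounds use bump vectors. Fix a smooth function $\varphi$ supported in $(-1,1)^2$ with $\varphi(0)=1$. Given an integer width $r\ge1$ and a node $a$, put $\phi^a_j=\varphi((j-a)/r)$. The differences of $\phi^a$ of order $m\le3$ are $O(r^{-m})$ and are supported on $O(r^2)$ nodes.

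## III. A Lower Bound on the Aliasing Rank

The oceanographic data of [3] fall between nodes and are modeled by interpolation. We cover such measurements together with node measurements. For $0<\tau\le1$, a *$\tau$-measurement* is an observation of either $x_k$ or $(1-\tau)x_k+\tau x_{k+v}$, where $v\in\{\pm v_1,\pm v_2\}$, with independent Gaussian noise of variance $\tau^2$. For $\tau=1$, this is a node measurement of unit precision.

*Proposition 1 (Rank Lower Bound):* Let $D_0$ be a pattern with gap radius $\xi\ge\xi_0$ whose nonzero entries are all at least one. Let $0<\epsilon\le1/2$ and $0<\tau\le1$. Suppose that an aliasing matrix of rank $M$, which may depend on $D_0$, is $\epsilon$-accurate for every model obtained from $L^2+D_0$ by adding at most three $\tau$-measurements. Then

$$M\ge c\min\left\{\xi^2,\ \frac{\xi}{\epsilon\tau\log^2\xi}\right\}.\tag{9}$$

Translate the lattice so that the largest gap is centered at the origin. Lemma 2 then applies, and we use its notation. In this section, covariances and conditional expectations refer to $x$ and the measurement noises.

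### A. Measurements as Levers

We first show that accuracy forces a certain error field to have small increments throughout the middle of the gap. Let $W=\{|j|_\infty\le c_0\xi\}$, where $c_0\le1/10$ is a small absolute constant.

*Lemma 3 (Lever):* Under the hypotheses of Proposition 1, fix $i\in W$ and define

$$\kappa_i=[GK]_{ii}/G_{ii},\qquad u=G(Ke_i-\kappa_ie_i).$$

Then $\|\kappa_i-1\|_K\le\epsilon$, and for all $k\in W$ and $a=1,2$,

$$\|\nabla_au_k\|_K\le C\epsilon\tau\log^2\xi.\tag{10}$$

*Proof:* The first claim is (2) with no added measurement. Note that $u_i=0$.

For a linear combination $Z$ of field values and noises, let $Z[u]$ be the result of replacing $x$ by $u$ and the noises by zero. Suppose that we add measurements $y=Hx+\tau\nu$, with $\nu$ standard normal, and write $E[x_i|y]=\beta^\top y$. The new covariance satisfies $Pe_i=G(e_i-H^\top\beta)$. Hence

$$\hat P_{ii}-\kappa_iP_{ii}=(e_i-H^\top\beta)^\top u=(x_i-E[x_i|y])[u],$$

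and the left side has $K$-norm at most $2\epsilon P_{ii}$.

The first measurement will always be

$$y_1=x_i+\tau X,\qquad X=\nabla_vx_i+\nu_1,$$

for some $v\in\{\pm v_1,\pm v_2\}$. Then $x_i-E[x_i|y]=-\tau(X-E[X|y])$, and $P_{ii}\le\tau^2\mathrm{Var}X\le C\tau^2\log\xi$ by (7). With $\delta=\epsilon\tau\log\xi$, we obtain

$$\big\|(X-E[X|y])[u]\big\|_K\le C\delta.\tag{11}$$

We apply (11) with one, two, and three measurements.

*1) One Measurement:* Put $U=y_1/\xi$. By (5)–(7), $\mathrm{Var}\,U$ lies between two positive constants, and $U$ has covariance $O(1)$ with every edge difference considered below. Thus $E[X|U]$ is a bounded multiple of $U$. Since $U[u]=\tau X[u]/\xi$, (11) gives, for each choice of $v$,

$$\|X[u]\|_K\le C\delta,\qquad\|y_1[u]\|_K\le C\delta.\tag{12}$$

*2) Two Measurements:* Add $y_2=x_k+\tau\nu_2$, where $|k|_\infty\le2c_0\xi$. Let $z=k-i-\tau v$ and suppose that $\rho=|z|\ge1$. Put

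$$t=z/\rho,\qquad\ell=\ell(z),\qquad Z=(y_2-y_1)/\rho.$$

Apart from noise, $\rho Z$ is the sum of $-\tau\nabla_vx_i$ and the $O(\rho)$ edge differences along a shortest lattice path from $i$ to $k$. The corresponding edge vectors, with these weights, sum to $z$.

Let $j$ be within distance two of the path. The path has $O(1+d)$ nodes within distance $d$ of $j$, so the sum of $|\ell(j-j')-\ell|$ over its nodes $j'$ is $O(\rho)$. Summing (7) and (6) along the path gives

$$\begin{gathered}\mathrm{Cov}(\nabla_wx_j,Z)=\ell\,(w\cdot t)+O(1),\\ \mathrm{Var}Z=\ell+O(1),\qquad\mathrm{Cov}(U,Z)=O(1).\end{gathered}\tag{13}$$

Conditioning on $U$ changes the first two quantities by $O(1)$. None of these constants depends on $c_0$, so by decreasing $c_0$ we can make $\ell$ exceed any fixed constant. It follows that

$$E[X|U,Z]=aU+bZ,\qquad a=O(1),\quad b=v\cdot t+O(1/\ell).$$

Given $k\ne i$, choose $v$ to minimize $v\cdot(k-i)$. Then $\rho\ge1$ and $|v\cdot t|\ge1/\sqrt2$, so $|b|\ge1/2$. By (11) and (12), $\|Z[u]\|_K\le C\delta$. Since $u_k=\rho Z[u]+y_1[u]$, we conclude that

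$$\|u_k\|_K\le C\delta\,|k-i|.\tag{14}$$

*3) Three Measurements:* Let $|k-i|\ge100$. Let $w\in\{\pm v_1,\pm v_2,\pm(v_2-v_1)\}$ make an angle of at least $20^\circ$ with the line through $i$ and $k$. This time choose $v$ to make an angle of at least $45^\circ$ with that line, and define $U,Z,t$ accordingly. The direction $t$ is within $1^\circ$ of the line.

Add $y_3=x_{k+w}+\tau\nu_3$ and put $Y=y_3-y_2$. Apart from noise, $Y$ is a sum of at most two edge differences. With $t^\perp$ a unit vector orthogonal to $t$, (7) and (13) give

$$\begin{aligned}\mathrm{Cov}(X,Y\,|\,U,Z)&=\ell\,[v\cdot w-(v\cdot t)(w\cdot t)]+O(1)\\&=\ell\,(v\cdot t^\perp)(w\cdot t^\perp)+O(1).\end{aligned}\tag{15}$$

For small $c_0$, this is at least one in absolute value.

Let $Y'=Y-E[Y|U,Z]$. By (13), $Y'=Y-a'U-b'Z$ with $a',b'=O(1)$, and by (7), $\mathrm{Var}Y'\le C\log\xi$. Therefore

$$E[X|U,Z,Y]-E[X|U,Z]=gY',\qquad|g|\ge c/\log\xi.$$

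Comparing (11) for two measurements and for three, we get $\|Y'[u]\|_K\le C\delta\log\xi$. By (12) and (14), $U[u]$ and $Z[u]$ have $K$-norm $O(\delta)$. Since $Y[u]=\nabla_wu_k$, it follows that $\|\nabla_wu_k\|_K\le C\delta\log\xi$.

*4) All Directions:* For $k\in W$, consider the triangle with vertices $k$, $k+v_1$, and $k+v_2$. If $|k-i|\le200$, then (14) implies (10). Otherwise, note that the lines of the three sides meet at angles of at least $45^\circ$. At least two sides therefore satisfy the angle condition of part 3. The increment along the remaining side is a signed sum of those two increments. ∎

### B. From Small Increments to Large Rank

The last step extracts from $K$ a matrix close to the identity. Such matrices have large rank, a principle surveyed in [14].

*Proof of Proposition 1:* Put $\eta=\epsilon\tau\log^2\xi$ and $r=\lceil C_0\sqrt{\xi\eta}\,\rceil$, where $C_0$ is a large constant. For $\xi\ge\xi_0$, we have $r\le c_0\xi/20$. Let $\mathcal A$ be the set of $a\in r\mathbb Z^2$ with $|a|_\infty\le c_0\xi/2$. Its size $T$ is of order $(\xi/r)^2$.

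The $T\times T$ matrix with entries $\Lambda_{ai}=(\phi^a)^\top Ke_i$, for $a,i\in\mathcal A$, has rank at most $M$. Let $u$ be the field of Lemma 3 for the node $i$. Since $\phi^a_i=I_{ai}$ and $D_0\phi^a=0$,

$$\Lambda_{ai}-\kappa_iI_{ai}=(J_0\phi^a)^\top u=\sum_{b=1}^2(\nabla_bL\phi^a)^\top\nabla_bu.$$

The vectors $\nabla_bL\phi^a$ are supported in $W$ and have $\ell_1$-norm $O(1/r)$. By (10), the right side has $K$-norm $O(\eta/r)$.

A matrix of rank at most $M$ has squared Frobenius distance at least $T-M$ from the identity. Hence

$$T-M\le\mathbb E_K\|\Lambda-I\|_F^2\le2T\epsilon^2+CT^2\eta^2/r^2.\tag{16}$$

The first term on the right is at most $T/2$. The second is at most $CT\xi^2\eta^2/r^4$, which is at most $T/4$ for large $C_0$. Thus $M\ge T/4\ge c\min\{\xi^2,\xi/\eta\}$. ∎

## IV. Constructing a Wavelet-Based $B$ of Nearly Optimal Rank

We now show that spliced wavelets come within a factor $O(\log^2\xi)$ of this bound for node measurements. We make two changes to the construction of [3]. The colors are assigned at random, as in hashing sketches [15], and the separation is largest at an intermediate scale.

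*Proposition 2 (Upper Bound):* For every $\xi$ and $0<\epsilon\le1$, there is a random matrix $B$ with at most $C\xi/\epsilon$ columns such that $BB^\top$ is unbiased and $\epsilon$-accurate for every model (1) with gap radius at most $\xi$.

### A. Construction of $B$

We use the separable periodic orthonormal basis generated by the four-tap Daubechies filter [16]. Its scales are $r=2,4,\ldots,r_{\max}$, where $r_{\max}$ is the least power of two that is at least $2\xi$. At scale $r$, three wavelets are based at each point of the grid of spacing $r$. At the last scale there is also a scaling function at each point.

We need three standard properties of this basis.

- A basis vector $\psi$ at scale $r$ is the periodization of a unit vector on $\mathbb Z^2$. That vector is supported in a square $Q_\psi$ of side $3r$ with a corner at the base point.
- For a wavelet, that vector is orthogonal to affine functions.
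- All entries of $\psi$ are $O(1/r)$, since the cascade algorithm for this filter converges uniformly.

Extend $f$ periodically. Applying the discrete Poincaré inequality twice on $Q_\psi$ gives, for wavelets,

$$(f^\top\psi)^2\le Cr^4\sum_{j\in Q_\psi}\left(|\nabla^2f_j|^2+\xi^{-4}f_j^2\right).\tag{17}$$

For scaling functions, (17) follows from Cauchy–Schwarz, because $r_{\max}\ge\xi$.

Set $r_0=\sqrt{\epsilon\xi}$ and define the separations

$$s_r=9+\left\lceil\sqrt{(\xi/\epsilon)\min\{r/r_0,\ r_0/r\}}\,\right\rceil.\tag{18}$$

Two basis vectors at scale $r$ *conflict* if their base points are within $\ell_\infty$-distance $s_rr$. Each vector has fewer than $\Delta_r=4(2s_r+1)^2$ conflicts.

Give scale $r$ its own palette of $2\Delta_r$ colors. Visit its vectors in a fixed order, and color each one uniformly among the colors not taken by earlier conflicting vectors. Conflicting vectors never share a color. Any other pair at this scale shares one with probability at most $1/\Delta_r$.

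The matrix $B$ has one column for each color. It is the sum of $\sigma_\psi\psi$ over the vectors of that color, with independent random signs $\sigma_\psi$. Summing the geometric series in (18), the number of columns is $O(\log(2\xi)+\xi/\epsilon)=O(\xi/\epsilon)$.

### B. Error Analysis

*1) Unbiased:* Let $f=Pe_i$, and write $\psi\sim\psi'$ for distinct vectors of the same color. Since the basis is orthonormal,

$$\hat P_{ii}-P_{ii}=\sum_{\psi\sim\psi'}\sigma_\psi\sigma_{\psi'}(f^\top\psi)\,\psi'_i,$$

where the sum is over ordered pairs. Its mean is zero.

*2) Variance of the Approximations:* Sign products for different unordered pairs are uncorrelated. Given the colors, the variance is therefore at most $2\sum_{\psi\sim\psi'}(f^\top\psi)^2(\psi'_i)^2$.

At scale $r$, we have $\sum_{\psi'}(\psi'_i)^2\le C/r^2$, and the squares $Q_\psi$ cover each node a bounded number of times. If $\psi'_i\ne0$ and $\psi$ does not conflict with $\psi'$, then $Q_\psi$ is at distance at least $(s_r-6)r\ge s_rr/3$ from $i$. Averaging over the colors and using (17) and (4), we obtain

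$$\|\hat P_{ii}-P_{ii}\|_K^2\le C\sum_r\frac{r^2}{s_r^2}\,\mathcal E(s_rr/3)\le CP_{ii}\sum_r\frac{r^2}{s_r^2}\,e^{-cs_rr/\xi}.\tag{19}$$

By (18), a term of the last sum is at most $\epsilon^2r/r_0$ if $r\le r_0$. It is at most $\epsilon^2(r/r_0)^3e^{-c\sqrt{r/r_0}}$ if $r>r_0$. The scales are dyadic, so (19) is at most $C\epsilon^2P_{ii}$.

*3) Relative Error:* By the Sherman–Morrison formula, changing $D_{ii}$ multiplies $Pe_i$ by a scalar. It therefore leaves the relative error at $i$ unchanged. We may thus assume that $D_{ii}=1$, which does not increase the gap radius. Then $P_{ii}\ge1/J_{ii}=1/21$, and (19) is at most $C\epsilon^2P_{ii}^2$. Dividing $\epsilon$ by a constant completes the proof of Proposition 2. ∎

*Corollary 1 (Optimal Rank):* Let $\xi\ge\xi_0$ and $1/\xi\le\epsilon\le1/2$. Let $M^*$ be the least rank of an aliasing matrix that is $\epsilon$-accurate for all models (1) with gap radius at most $\xi$. Then

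$$\frac{c\,\xi}{\epsilon\log^2\xi}\le M^*\le\frac{C\,\xi}{\epsilon}.\tag{20}$$

*Proof:* The upper bound is Proposition 2. For the lower bound, apply Proposition 1 with $\tau=1$ to the pattern that is zero on $\{|j|_\infty<\xi\}$ and one elsewhere. ∎

## V. A Lower Bound for Nonlinear Processing

An rms error can be dominated by rare events. One might therefore hope to restore a logarithmic count by taking medians, or by applying sparse recovery to each row of $R$. We now rule this out.

A *row-wise scheme* draws a random $B\in\mathbb R^{N\times M}$ and computes $\hat P_{ii}$ as an arbitrary, possibly randomized, function of $i$, $B$, and row $i$ of $PB$. Neither this function nor the law of $B$ may depend on $D$.

*Proposition 3 (Row-Wise Schemes):* Let $\xi\ge\xi_0$. Suppose that, for every model (1) with gap radius at most $\xi$ and every node $i$, a row-wise scheme satisfies $P_{ii}/2\le\hat P_{ii}\le2P_{ii}$ with probability at least $2/3$. Then

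$$M\ge c\,\xi^{2/3}/\log^2\xi.$$

The dependence of $P$ on $D$ is nonlinear, so we choose the row first and recover the pattern from it. Suppose that, at each node where $J_0f-2e_i$ is nonzero, $f$ has the strictly opposite sign. Set $D'_{kk}=-(J_0f-2e_i)_k/f_k$ at those nodes, and zero elsewhere. Then

$$D'\succeq0,\qquad(J_0+D')^{-1}e_i=f/2.\tag{21}$$

We will place a Gaussian family of vectors $f$ inside these sign constraints, with high probability.

### A. Construction of Two Measurement Tracks

Let $D_0$ be zero on $\{|j|_\infty<\xi\}$ and one elsewhere, so that all of Lemma 2 applies. We will choose constants $C_1$, $C_2$, $c_1$, and $C_3$, in this order. Put

$$h=\lceil\log\xi\rceil,\qquad r=\lceil C_3h\xi^{1/3}\rceil,$$

$$\mathcal A=\{(mr,h):m\in\mathbb Z,\ |mr|\le c_1\xi\},\qquad T=|\mathcal A|.$$

Then $T$ is of order $\xi^{2/3}/h$, and $Th^3/r^2\le C_3^{-3}$. For $a\in\mathcal A$, let $\bar a$ be its mirror image at height $-h$. The spacing $\xi^{1/3}$ is suggested by the critical scaling for plates hinged along an oscillating boundary [17].

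*1) A Base Row:* For $i\in\mathcal A$, let $i'=i-v_2$ and $f^i=G\mu^i$, where

$$\mu^i=(e_i-e_{i'})+\frac{C_1h}{\xi^2}e_i-\frac1{Th^2}\sum_{a\in\mathcal A\setminus i}(e_a-e_{\bar a}).\tag{22}$$

We estimate the contributions of the three terms to $f^i$.

The first contributes $O(h)$ on $\mathcal A$ by (8), and hence also at $i'$ by (7). Its value at $a$ minus its value at $\bar a$ is a sum of $2h$ covariances of the form (7). This difference is at least $2h\left(\frac1{4\pi}\log(1/c_1)-C\right)$.

The second contributes between $cC_1h$ and $CC_1h$ at all the nodes $a$, $\bar a$, and $i'$. This follows from (5) and (6) when $c_1$ is small.

For the third, note that $G(e_a-e_{\bar a})$ is odd under the reflection, so it vanishes at height zero. Its vertical increments are $O(h^2)$ by (7). It is therefore $O(h^3)$ at the nodes in question, and the third term contributes $O(h)$.

The constants $c$ and $C$ in these estimates do not depend on $C_1$, $c_1$, or $C_3$. Taking $C_1$ large, then $C_2$ large, and then $c_1$ small, we obtain

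$$4h\le f^i_k\le C_2h\quad(k\in\mathcal A\cup\{i'\}),\qquad f^i_{\bar a}\le-4h\quad(a\in\mathcal A).\tag{23}$$

*2) Interpolation Along the Track:* Let $\Theta=(G_{\mathcal A\mathcal A})^{-1}$ and $\Psi=G_{V\mathcal A}\Theta$. For $z\in\mathbb R^{\mathcal A}$, the vector $\Psi z$ equals $z$ on $\mathcal A$, and $J_0\Psi z$ is $\Theta z$ extended by zero.

The quantity $z^\top\Theta z$ is the minimum of $g^\top J_0g$ over all $g$ that equal $z$ on $\mathcal A$. Taking $g=\sum_az_a\phi^a$ shows that $\|\Theta\|\le C/r^2$. By Cauchy–Schwarz and (7), for $a\in\mathcal A$ and $|k-a|\le2h$,

$$|(\Psi z)_k-z_a|\le\sqrt{\mathrm{Var}(x_k-x_a)\,z^\top\Theta z}\le Ch^{3/2}\|z\|/r.\tag{24}$$

*3) A Random Row:* Independently of the scheme and of each other, draw a uniform node $i\in\mathcal A$, a fair bit $b\in\{0,1\}$, and a standard normal vector $\zeta\in\mathbb R^{\mathcal A}$. Set

$$z=\sqrt h\,\zeta+10C_2hb\,e_i,\qquad f=f^i+\Psi z.$$

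With probability at least $1-4Te^{-2h}\ge1-4/\xi$, we have both $\|\zeta\|_\infty\le2\sqrt h$ and $\|\Theta\zeta\|_\infty\le2\sqrt h\,\|\Theta\|$. Call this the good event.

On the good event, $\|z\|\le Ch\sqrt T$ and $\|\Theta z\|_\infty\le Ch/r^2$. For large $C_3$, the right side of (24) is then at most $h$, and $\|\Theta z\|_\infty\le1/(Th^2)$.

By (23), $f$ is now positive on $\mathcal A\cup\{i'\}$ and negative at $\bar a$ for $a\ne i$. By (22), the vector $J_0f-2e_i=\mu^i+\Theta z-2e_i$ is nonpositive on the first set, positive on the second, and zero elsewhere. Thus (21) applies, and $f/2$ is row $i$ of the covariance of a model with gap radius at most $\xi$.

### B. Analysis of the Hidden Bit

We finish with a standard two-hypothesis argument [18].

*Proof of Proposition 3:* On the good event, $P_{ii}\le C_2h$ if $b=0$, and $P_{ii}\ge5C_2h$ if $b=1$. A factor-two approximation therefore determines $b$. Giving the scheme the input $f^\top B/2$ yields a test that finds $b$ from $(i,B,B^\top f)$ with probability at least $\frac23(1-4/\xi)\ge0.6$.

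Now fix $B$, and let $\Pi$ be the orthogonal projector onto the column space of $\Psi^\top B$. It has rank at most $M$ and does not depend on $i$. Given $i$, the observation $B^\top f$ is a function of $\Pi z$.

For the two values of $b$, the vector $\Pi z$ is Gaussian with the same covariance $h\Pi$, and the means differ by $10C_2h\,\Pi e_i$. The total variation distance between these laws is at most $10C_2\sqrt{h\,\Pi_{ii}}$. The average of $\Pi_{ii}$ over $i$ is at most $M/T$. Hence every test succeeds with probability at most

$$\tfrac12+5C_2\sqrt{hM/T}.$$

Comparing with $0.6$ gives $M\ge cT/h\ge c\,\xi^{2/3}/\log^2\xi$. ∎

## VI. Conclusion

For thin-plate interpolation on a periodic lattice, an aliasing matrix that gives constant relative rms accuracy for all node patterns of gap radius $\xi$ needs rank nearly proportional to $\xi$. Randomly colored spliced wavelets attain this rank up to a squared logarithm. Nonlinear processing of the individual rows still requires polynomially many solves. These bounds are asymptotic, and the hard nodes are those next to measurements, where the variance is far below its maximum. They do not exclude much cheaper approximations whose error is small only relative to the largest variance.

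The results also show which restriction is responsible. Posterior sampling [8] processes each row separately, and it needs only $2/\epsilon^2$ solves. It escapes Proposition 3 solely because its probing vectors depend on the measurement pattern.

Several questions remain open. We have not closed the factor $\log^2\xi$ in (20). For row-wise schemes at constant success probability, Propositions 2 and 3 place the optimal exponent of $\xi$ between $2/3$ and $1$. It would also be useful to treat higher-order priors and three-dimensional lattices.

## Appendix A
## Energy Estimates

We prove Lemma 1, beginning with (3). Partition $V$ into squares $Q$ of side $p$, where $p$ is the least power of two exceeding $2\xi$, or $p=n$ if that is smaller. Each square contains a node $k\in S$.

A sequence $w$ on $p$ consecutive nodes satisfies

$$\max w^2\le\frac2p\sum w^2+2p\sum(\nabla w)^2.$$

Apply this to $\nabla_1g$ along each column of $Q$. It shows that the sum of $(\nabla_1g)^2$ along any row of $Q$ is at most $(2/p)\|\nabla g\|_Q^2+2p\|\nabla^2g\|_Q^2$. The same holds with rows and columns exchanged. Joining $j\in Q$ to $k$ by one horizontal and one vertical segment gives

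$$g_j^2\le C\left(g_k^2+\|\nabla g\|_Q^2+p^2\|\nabla^2g\|_Q^2\right).$$

Summing over all nodes, we get

$$\|g\|^2\le C\left(\xi^2g^\top Dg+\xi^2\|\nabla g\|^2+\xi^4\|Lg\|^2\right).$$

Since $\|\nabla g\|^2\le\|g\|\,\|Lg\|$, Young's inequality absorbs the middle term and gives $\|g\|^2\le C\xi^4g^\top Jg$. The same inequality for $\|\nabla g\|^2$ then yields (3).

To prove (4), define

$$\chi_j=\left(1+\frac{n^2}{\pi^2\xi^2}\sum_{a=1}^2\sin^2\frac{\pi(j_a-i_a)}n\right)^{1/2}-1.$$

We have $\chi_i=0$ and $\chi_j\ge c|j-i|/\xi-1$. Also, $|\nabla\chi|\le C/\xi$ and $|\nabla^2\chi|\le C/\xi^2$. For $0<\theta\le1$, let $\Omega=\mathrm{diag}(e^{\theta\chi_j})$ and $g=\Omega f$. Since $Jf=e_i$,

$$P_{ii}=(\Omega^2f)^\top Jf=(\Omega^{-1}L\Omega g)^\top(\Omega L\Omega^{-1}g)+g^\top Dg.$$

With $v$ running over the four unit steps,

$$(\Omega^{\mp1}L\Omega^{\pm1}g-Lg)_j=-\sum_v\left(e^{\pm\theta\nabla_v\chi_j}-1\right)(\nabla_vg_j+g_j).$$

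Each of the four coefficients is $O(\theta/\xi)$, and their sum is $O(\theta/\xi^2)$. By (3), these difference vectors have norm at most $C\theta(g^\top Jg)^{1/2}$. Therefore $P_{ii}\ge(1-C\theta)\,g^\top Jg$.

Fix $\theta$ small enough that $g^\top Jg\le2P_{ii}$. The product rule for $f=\Omega^{-1}g$, together with (3), gives

$$\sum_je^{2\theta\chi_j}\left(|\nabla^2f_j|^2+\xi^{-4}f_j^2\right)\le CP_{ii},$$

which implies (4). ∎

## Appendix B
## Covariances Inside a Gap

We prove Lemma 2 by splitting the covariance into a stationary part and a smooth part. Using polynomials of $L$ for such a splitting is an idea from finite-range decompositions [19].

*1) The Splitting:* For $\omega\in[-\pi,\pi]^2$, the symbol of $L$ is $\lambda=4\sin^2(\omega_1/2)+4\sin^2(\omega_2/2)$. It lies in $[0,8]$ and is of order $|\omega|^2$. Let $p=\lfloor\xi/16\rfloor$ and define

$$F(\lambda)=\left(\frac{\sin p\theta}{p\sin\theta}\right)^2,\qquad\lambda=8\sin^2\theta.$$

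This is a polynomial in $\lambda$ of degree $p-1$, with $F(0)=1$ and $0\le F\le\min\{1,8/(p^2\lambda)\}$. Markov's inequality for polynomials gives $1-F\le Cp^2\lambda$.

Put $q=1-(1-F)^2$ and $\gamma=(1-q)/\lambda^2$. Both are polynomials of degree less than $\xi/8$, and $0\le q\le\min\{1,C(\xi|\omega|)^{-2}\}$.

For $|k|_\infty\le\xi/2$, the vector $\gamma(L)e_k$ is supported where $D_0$ vanishes. Hence $J_0\gamma(L)e_k=e_k-q(L)e_k$, that is,

$$Ge_k=\gamma(L)e_k+Gq(L)e_k.$$

Using this identity at both $j$ and $k$, we obtain

$$G_{jk}=\Gamma_{jk}+\mathrm{Cov}(\bar x_j,\bar x_k),\qquad\bar x=q(L)x.\tag{25}$$

Here $\Gamma$ is the polynomial of $L$ with symbol $\hat\Gamma=\gamma(1+q)=(1-q^2)/\lambda^2$.

*2) The Smooth Part:* By (3), $G\preceq C(L^2+\xi^{-4}I)^{-1}$. Summing over the frequencies of the torus, any difference of order $m=0,1,2$ satisfies

$$\mathrm{Var}(\nabla^m\bar x_j)\le\frac CN\sum_\omega\frac{\lambda^mq^2}{\lambda^2+\xi^{-4}}\le\frac{C\xi^{4-2m}}N\sum_\omega q^2\le C\xi^{2-2m}.\tag{26}$$

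By Cauchy–Schwarz, the smooth part contributes $O(\xi^2)$ to (5), $O(\xi)$ to (6), and $O(1)$ to (7). Its contribution to (5) is nonnegative.

For (8), first let $j_2=k_2=0$. The law of $\bar x$ is invariant under the reflection, so by (26),

$$\mathrm{Cov}(\bar x_j,\nabla_w\bar x_k)=\tfrac12\mathrm{Cov}(\bar x_j,\ \bar x_{k+w}-2\bar x_k+\bar x_{k-w})=O(1).$$

Moving either $j$ or $k$ by one step changes this covariance by $O(1)$, again by (26). At height $k_2$, it is therefore $O(1+|k_2|)$.

*3) The Stationary Part:* The range of $\Gamma$ is less than $\xi/4$. For the nodes considered, its entries therefore agree with those on $\mathbb Z^2$:

$$\Gamma_{jk}=\frac1{4\pi^2}\int_{[-\pi,\pi]^2}\hat\Gamma(\omega)\,e^{\mathrm iz\cdot\omega}\,d\omega,\qquad z=j-k.$$

We have $0\le\hat\Gamma\le C\min\{\xi^4,|\omega|^{-4}\}$, and $\hat\Gamma\ge c|\omega|^{-4}$ for $|\omega|\ge C/\xi$. Thus $\int\hat\Gamma$ is of order $\xi^2$ and $\int|\omega|\hat\Gamma=O(\xi)$. This proves (5) and (6).

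For (7), the multiplier is $(e^{\mathrm iv\cdot\omega}-1)(e^{-\mathrm iw\cdot\omega}-1)\hat\Gamma$. Outside the annulus $1/\xi\le|\omega|\le1$, its absolute value has integral $O(1)$. Inside, it differs from $(v\cdot\omega)(w\cdot\omega)/|\omega|^4$ by $O(|\omega|^{-1}+\xi^{-4}|\omega|^{-6})$, which also has integral $O(1)$. In polar coordinates $\omega=t\hat\omega$, the main term is

$$\frac1{4\pi^2}\int_{|\hat\omega|=1}(v\cdot\hat\omega)(w\cdot\hat\omega)\int_{1/\xi}^1\cos(t\,z\cdot\hat\omega)\,\frac{dt}t\,d\hat\omega.$$

Since $|z|\le\xi$, the inner integral is $\log\big(\xi/(1+|z\cdot\hat\omega|)\big)+O(1)$. For $z\ne0$, replacing $|z\cdot\hat\omega|$ by $|z|$ changes it by at most $\log(|z|/|z\cdot\hat\omega|)$, whose integral over the circle is a constant. Finally, $\int(v\cdot\hat\omega)(w\cdot\hat\omega)\,d\hat\omega=\pi\,v\cdot w$. This proves (7).

For (8), note that $\Gamma_{jk}$ is even in each coordinate of $j-k$. When $j_2=k_2$ and $w=\pm v_2$, this gives

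$$\Gamma_{j,k+w}-\Gamma_{jk}=-\tfrac12\left(\Gamma_{j+w,k+w}-\Gamma_{j+w,k}-\Gamma_{j,k+w}+\Gamma_{jk}\right).$$

The right side is $O(\log\xi)$ by the calculation for (7). ∎
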